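\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\ph}{\mathsf{ph}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\blank}{\mathbf{0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{result}[theorem]{Main result}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Temporal Conditional Independence in Dynamic Bayesian Networks:\\ Optimal Running Time and Two Dichotomies}
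\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of a dynamic Bayesian network (DBN) determines which structural conditional independencies hold at each time step. Aghamov et al.\ showed that checking this evolution against linear temporal logic or B\"uchi automata is in PSPACE, is NP- and coNP-hard, and takes polynomial time for restricted templates. We determine the optimal running time, assuming the Strong Exponential Time Hypothesis (SETH), and we classify all fixed specifications. For $n$ variables, both problems can be solved in time $g(n)$ times a polynomial, where $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$ is Landau's function. Every $\omega$-regular specification either depends on boundedly many time steps, or is NP- or coNP-hard to check and requires time $g(n)^{1-o(1)}$ under SETH. We then consider templates that are boundedly many edges away from being restricted, as well as bounded conditioning sets. In both settings, a prefix-independent specification can be checked in polynomial time if it is a Boolean combination of statements that a finite pattern of dependencies recurs, and is NP- or coNP-hard otherwise.
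\end{abstract}

\section{Introduction}

A dynamic Bayesian network (DBN) describes a stochastic process by two finite graphs, one for the start and one for a single time step, together with conditional probability tables \citep{koller}. The two graphs form the \emph{template} of the DBN. Through d-separation, the template guarantees certain conditional independencies (CIs), whatever the tables are \citep{geiger}. These structural CIs can appear and disappear as time passes.

\begin{example}\label{ex:intro}
A device keeps secret data in a ring buffer $U_0,U_1$ and public data in a ring buffer $W_0,W_1,W_2$. At each step, every cell receives a noisy copy of its predecessor in the ring. The buffers interact only at start-up, when $W_0$ is initialised from $U_0$. The proposition $(U_0\ind W_0)$ then fails exactly at the multiples of $6$.
\end{example}

\citet{source} proposed to specify such behaviour in linear temporal logic (LTL) or by nondeterministic B\"uchi automata (NBAs). For instance, $\Box(O\ind S\mid I)$ says that an output is always independent of a secret given the input, and $\Diamond\Box(O\ind S\mid I)$ says that this holds from some point on. Their main result places both model-checking problems in PSPACE, by means of a transition system with $2^{O(n^2)}$ states for $n$ variables. It gives NP- and coNP-hardness through one eventuality and its negation. It also gives polynomial time for \emph{restricted} templates, in which every initial edge persists at later times.

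This leaves three questions that membership or completeness results for the general problem do not answer. How much time does model checking take? Which specifications are hard? What remains tractable when a few initial edges do not persist, as in Ex.~\ref{ex:intro}?

\subsection{Contributions}
\begin{enumerate}
\item In Sec.~\ref{sec:lower}, we show that \emph{every} $\omega$-regular specification not determined by a bounded prefix is NP- or coNP-hard to check. Under SETH, each of them needs time $g(n)^{1-o(1)}$, where $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$ is Landau's function. This holds even if no variable has more than two parents.
\item In Sec.~\ref{sec:upper}, we solve LTL and NBA model checking in time $\lambda\cdot\poly$, where $\lambda\le g(n)$ is read off the template. The two bounds thus agree, including the constant in the exponent. Restricted templates have $\lambda=1$.
\item In Sec.~\ref{sec:near}, we bound either the number of non-persisting edges or the size of the conditioning sets. Further specifications then become tractable, and we locate the exact boundary among the prefix-independent ones.
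\end{enumerate}

\subsection{Related Work}
The closest work is that of \citet{source}. We reuse two of their ideas: summarising the past by the pairs of variables with a common ancestor, and letting cycles of prime length open and close d-paths. Their reduction spends a separate automaton on each constraint. The sharp exponent requires many constraints to share one cycle without interfering, and we achieve this with a Sidon set in the style of \citet{erdos}. \citet{gerhardus} use number theory to find common ancestors in time-series graphs that have no initial slice.

Encoding assignments by residues goes back to \citet{stockmeyer}, and Landau's function governs the determinisation of unary automata \citep{chrobak}. \citet{fernau} derive lower bounds for unary automata from the Exponential Time Hypothesis. \citet{czerwinski} study, among other problems, whether the characteristic word of a unary automaton belongs to a fixed $\omega$-regular language. We know of no classification of all such languages. Results asserting the hardness of all nontrivial properties exist for regular leaf languages \citep{borchert} and for automata networks \citep{gamard}. Our use of bottom components is borrowed from probabilistic verification \citep{baier}, and our use of idempotents from the algebraic theory of infinite words \citep{perrin}.

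\section{Preliminaries}

\paragraph{d-separation.}
A \emph{walk} in a directed acyclic graph (DAG) may follow edges in either direction and may repeat vertices. An interior occurrence of a vertex is a \emph{collider} if both adjacent edges of the walk point to it. For pairwise disjoint sets $\bX,\bY,\bZ$, a walk from $\bX$ to $\bY$ is \emph{active} if its colliders lie in $\bZ$ and its other occurrences of vertices do not. The set $\bZ$ d-separates $\bX$ from $\bY$ if and only if there is no active walk \citep{shachter}.

A walk without colliders is a \emph{trek}. Every vertex counts as its own ancestor. Two vertices are \emph{related} if they have a common ancestor or, equivalently, if a trek joins them.

\paragraph{DBN-templates.}
A template $\cT=\langle\bV,\mathcal E^0,\mathcal E^{\mathsf{step}}\rangle$ consists of a set $\bV$ of $n$ variables, an \emph{initial} DAG $(\bV^0,\mathcal E^0)$, and a \emph{step} DAG on $\bV\cup\bV'$ whose edges all end in $\bV'$. Its \emph{unfolding} has slices $\bV^0,\bV^1,\dots$. It contains $\mathcal E^0$ and, for every $t$, a copy of the step edges with $\bV^t,\bV^{t+1}$ in the roles of $\bV,\bV'$. The \emph{in-degree} of $\cT$ is the largest number of parents in the unfolding. An initial edge $(U^0,W^0)$ is \emph{transient} if $(U',W')\notin\mathcal E^{\mathsf{step}}$. A template is \emph{restricted} if it has no transient edge.

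The proposition $(\bX\ind\bY\mid\bZ)$ \emph{holds at time $t$} if $\bZ^t$ d-separates $\bX^t$ from $\bY^t$ in slices $0,\dots,t$ of the unfolding. Otherwise it \emph{fails}.

\paragraph{Periods.}
Landau's function $g(n)$ is the largest least common multiple of positive integers with sum at most $n$. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ \citep{landau}. The \emph{cyclicity} of a strongly connected component of a digraph is the greatest common divisor of its cycle lengths, or $1$ if it has no cycle.

\begin{theorem}[\citealp{rosenblatt,schwarz}]\label{thm:matrix}
Let $M$ be the Boolean adjacency matrix of a digraph with $m$ vertices, and let $\lambda$ be the least common multiple of the cyclicities of its components. Then $M^{t+\lambda}=M^t$ for all $t\ge(m-1)^2+1$.
\end{theorem}

\begin{definition}[Cyclicity of a template]\label{def:lambda}
Let $\Gamma$ be the digraph on $\bV$ with an arc from $U$ to $W$ whenever the step DAG has a directed path from $U$ to $W'$. A pair $(U,W)$ is \emph{fresh} if $U^0,W^0$ are related but $U',W'$ have no common ancestor in $\bV'$. We write $\lambda(\cT)$ for the least common multiple of the cyclicities of the components of $\Gamma$ that are reachable from a member of a fresh pair. If no pair is fresh, $\lambda(\cT)=1$.
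\end{definition}

The cyclicity of a component is at most its size, so $\lambda(\cT)\le g(n)$. In Ex.~\ref{ex:intro}, $\lambda(\cT)=6$.

\paragraph{Satisfiability.}
Running times refer to deterministic random-access machines, and $\poly$ denotes a polynomial in the input size. SETH asserts that for each $\varepsilon>0$ there is a $k$ such that satisfiability of $k$-CNFs with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$. The weaker Exponential Time Hypothesis (ETH) excludes time $2^{o(N)}$ for $3$-CNFs. Call a CNF \emph{$c$-sparse} if each variable occurs at most $c$ times. Satisfiability of $4$-sparse CNFs is NP-hard \citep{tovey}.

\begin{theorem}[Sparsification, \citealp{ipz,ip}]\label{thm:sparse}
For all $k$ and $\delta>0$ there is a $c$ such that any $k$-CNF with $N$ variables can be rewritten, in time $2^{\delta N}\cdot\poly$, as a disjunction of at most $2^{\delta N}$ many $c$-sparse $k$-CNFs over the same variables.
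\end{theorem}

\section{Specifications for Temporal Conditional Independence}

Let $A$ be a finite set of names and $\Sigma=2^A$. An \emph{instance} is a template together with a proposition $(\bX_a\ind\bY_a\mid\bZ_a)$ for each $a\in A$. Its \emph{trace} is the word $\tau\in\Sigma^\omega$ whose letter $\tau(t)$ is the set of names holding at time $t$. We use the standard semantics of LTL and NBAs \citep{baier} and consider the following problems.
\begin{itemize}
\item \textbf{Structural LTL and NBA model checking:} given an instance and a formula or automaton, decide whether the trace satisfies it.
\item \textbf{The problem $\MC(L)$,} for a fixed $\omega$-regular $L\subseteq\Sigma^\omega$: given an instance, decide whether its trace is in $L$.
\end{itemize}

\paragraph{Bounded horizon.}
A language $L$ has \emph{bounded horizon} if, for some $H$, the first $H$ letters of any word determine whether it belongs to $L$. These are the languages expressible with Boolean connectives and the next operator $\bigcirc$ alone.

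\paragraph{Recurrence properties.}
A \emph{failure} of a finite word $u$ is a pair $(j,a)$ with $a\notin u(j)$. It records a dependency. The \emph{weight} of $u$ is its number of failures, and $\blank$ denotes the letter $A$, which has none. We write $u\sqsubseteq v$ if $|u|=|v|$ and every failure of $u$ is a failure of $v$. We write $u\sqsubset v$ if, in addition, $u\ne v$.

\begin{definition}
For $d\ge1$, a residue $r$ modulo $d$ and $\pi\in\Sigma^+$, the \emph{recurrence property} $\Rec(d,r,\pi)$ consists of the words $\tau$ such that $\pi\sqsubseteq\tau(t)\cdots\tau(t+|\pi|-1)$ for infinitely many $t\equiv r\pmod d$.
\end{definition}

A language is \emph{prefix-independent} if adding or removing a finite prefix never changes membership.

\begin{example}\label{ex:rec}
The prefix-independent specifications $\Diamond\Box a$, $\Diamond\Box(a\vee\bigcirc b)$ and $\Diamond\Box a\to\Diamond\Box b$ are Boolean combinations of recurrence properties. The specifications $\Box\Diamond a$ and $\Diamond\Box(a\to b)$ are not. Indeed, both distinguish $\emptyset^\omega$ from $(\emptyset^m\{a\})^\omega$, whereas any finitely many recurrence properties contain both words once $m$ is large.
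\end{example}

\section{Structural Conditional Independence}

Call an instance \emph{$k$-light} if its template has at most $k$ transient edges, or if $|\bZ_a|\le k$ for all $a$. This section proves the following.

\begin{result}\label{main}
The structural LTL and NBA model-checking problems can be solved in time $\lambda(\cT)\cdot\poly$, and hence in time $g(n)\cdot\poly$. Moreover, let $L$ be any $\omega$-regular language.
\begin{enumerate}
\item If $L$ has bounded horizon, then $\MC(L)$ is in PTIME. Otherwise $\MC(L)$ is NP-hard or coNP-hard and, under SETH, cannot be solved in time $g(n)^{1-\varepsilon}\cdot\poly$ for any $\varepsilon>0$. Both lower bounds hold for templates of in-degree at most two.
\item Suppose that $L$ is prefix-independent. If $L$ is a finite Boolean combination of recurrence properties, then for every $k$ the problem $\MC(L)$ is in PTIME on $k$-light instances. Otherwise it is NP-hard or coNP-hard, even with a single initial edge and all conditioning sets empty.
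\end{enumerate}
\end{result}

If $L$ has bounded horizon, it suffices to unfold a constant number of slices and test d-separation there. We prove the lower bounds of part~1 first, then the general upper bound, and finally part~2.

\subsection{Hardness through switching networks}\label{sec:lower}

The reduction makes the trace run through all assignments of a CNF. It writes a word $z$ for each satisfying assignment and a word $y$ for each other one. We begin by showing that every specification of unbounded horizon notices the difference, for suitable $y$ and $z$.

\begin{lemma}\label{lem:words}
Let $L$ be $\omega$-regular and not of bounded horizon. There are $\tilde L\in\{L,\Sigma^\omega\setminus L\}$ and finite words $x,y,z$ with $|y|=|z|\ge1$ such that $xy^\omega\notin\tilde L$, while $xw_0w_1\cdots\in\tilde L$ whenever all $w_s\in\{y,z\}$ and infinitely many $w_s$ equal $z$.
\end{lemma}
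\begin{proof}
By McNaughton's theorem \citep[see][]{perrin}, $L$ is recognised by a complete deterministic automaton whose verdict, accept or reject, depends only on the set of states visited infinitely often. In particular, each bottom strongly connected component has a verdict.

There is a word $\rho$ whose run from any state visits all states of some bottom component. To build it, treat the states in turn, each time appending a word that leads the current run into a bottom component and then tours that component. A run that enters a bottom component and reads $\rho$ infinitely often receives the verdict of that component.

Call a state \emph{undecided} if some word is accepted from it and some word is rejected. As the horizon is unbounded, arbitrarily long words lead from the initial state to undecided states. All states along such a run are undecided. Hence some undecided state $q$, reached by a word $u$, carries a nonempty loop.

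We claim that there are a word $x$, a nonempty loop $v$ at the state reached by $x$, and a bottom component $\mathcal C$ reachable from that state, such that $\mathcal C$ and $xv^\omega$ have different verdicts. If bottom components of both verdicts are reachable from $q$, take $x=u$ and the loop at $q$. Otherwise they all have the same verdict. The words that receive the opposite verdict from $q$ form a nonempty $\omega$-regular language, which contains a word $u'v^\omega$. Appending a power of $v$ to $u'$ and replacing $v$ by a power, we may assume that $v$ is a loop at the state reached by $uu'$. Take $x=uu'$ and any bottom component reachable from there. This proves the claim.

Let $z$ first lead from the state reached by $x$ into $\mathcal C$, continue with $\rho$, and be padded to a length that is a positive multiple of $|v|$. Let $y$ be the power of $v$ of the same length. A word $xw_0w_1\cdots$ as in the statement enters $\mathcal C$ by the end of its first block $z$ and reads $\rho$ infinitely often. Its verdict therefore differs from that of $xy^\omega$.
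\end{proof}

Next we show how to program a trace. Fix $h\ge0$ and $\ell\ge1$. The \emph{phase} $\ph(t)$ is $t$ if $t<h$, and $h+((t-h)\bmod\ell)$ otherwise. A \emph{test} is a condition $[\ph(t)=q]$ or $[t\bmod p\in S]$, where $S\subseteq\mathbb Z_p$.

A \emph{switching network} is an undirected multigraph with two distinguished vertices. Its vertices are called \emph{junctions}, and its edges, the \emph{switches}, are labelled by tests. It \emph{conducts} at time $t$ if the switches whose tests are true connect the distinguished junctions. Series and parallel composition turn any $\wedge/\vee$-formula over tests into a network with one switch per occurrence of a test.

The point of the next lemma is that a modulus $p$ costs $p$ variables only once, although many switches use it.

\begin{lemma}\label{lem:network}
Let $(\mathcal N_a)_{a\in A}$ be switching networks with $\nu$ switches and junctions in total, and with moduli in a set $\Pi$. Let $K,R\ge1$ be integers. Suppose that each $p\in\Pi$ is used by at most $K$ switches overall and satisfies $p\ge40K^3$. Suppose also that each tested set $S$, or its complement in $\mathbb Z_p$, has at most $R$ elements. Then there is an instance of in-degree at most two with
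\[
n\le\sum_{p\in\Pi}p+O\bigl(|\Pi|K^5R+\nu(h+\ell)\bigr)
\]
in which each $a$ fails exactly when $\mathcal N_a$ conducts. It can be computed in time polynomial in this bound.
\end{lemma}
\begin{proof}
We first give each switch two variables, its \emph{ports}. All ports are distinct, and they have the following property.
\begin{quote}
$(*)$ Two distinct ports are related in slice $t$ if and only if they belong to the same switch and its test is true at time $t$.
\end{quote}

\emph{Phase tests.}
For each switch labelled $[\ph(t)=q]$, introduce its own variables $Q_i,\tilde Q_i$ for $i<h+\ell$. Add step edges $(Q_i,Q_j')$ and $(\tilde Q_i,\tilde Q_j')$, where $j$ is the phase following $i$, and the initial edge $(Q_0^0,\tilde Q_0^0)$. The ports are $Q_q$ and $\tilde Q_q$. The only possible common ancestor of $Q_q^t$ and $\tilde Q_q^t$ is $Q_0^0$, and it is one exactly when $\ph(t)=q$.

\emph{Residue tests.}
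For each $p\in\Pi$, introduce a single ring of variables $W_r$, $r\in\mathbb Z_p$, with step edges $(W_{r+1},W_r')$. Put
\[
w=\lfloor p/(40K^3)\rfloor,\qquad \gamma_i=i+4Ki^2,\qquad o_i=w\gamma_i\qquad(1\le i\le2K).
\]
Then $w\ge p/(80K^3)$ and $0<o_i\le18K^3w<p$. The numbers $\gamma_i$ form a Sidon set:
\begin{equation}\label{eq:sidon}
i\ne j\ \text{ and }\ \gamma_i-\gamma_j=\gamma_c-\gamma_d\quad\Longrightarrow\quad(i,j)=(c,d).
\end{equation}
Indeed, $\gamma_i-\gamma_j=(i-j)(1+4K(i+j))$. Reducing modulo $4K$ gives $i-j=c-d$, as both have absolute value below $2K$. Cancelling this factor gives $i+j=c+d$.

The ports of the $e$-th switch with modulus $p$ are $W_{o_{2e-1}}$ and $W_{o_{2e}}$. Let $S_e$ be its tested set. Split $\{0,\dots,p-1\}$ into at most $80K^3$ intervals of at most $w$ elements. For each $e$ and each interval $I$, introduce a \emph{hub} variable $H_{e,I}$ with initial edges to
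\[
W^0_{o_{2e-1}+r}\quad\text{and}\quad W^0_{o_{2e}+r}\qquad\text{for all }r\in S_e\cap I.
\]

The ancestors of $W_r^t$ are $W_r^t,W_{r+1}^{t-1},\dots,W_{r+t}^0$ and the hubs pointing to $W_{r+t}^0$. So for $i\ne j$, the ports $W_{o_i}^t$ and $W_{o_j}^t$ are related exactly when some $H_{e,I}$ points to both $W^0_{o_i+t}$ and $W^0_{o_j+t}$. This happens if they are the ports of a switch whose test is true. Conversely, if it happens, then
\[
o_i+t\equiv o_c+r,\qquad o_j+t\equiv o_d+\tilde r\pmod p
\]
for some $c,d\in\{2e-1,2e\}$ and $r,\tilde r\in S_e\cap I$. The integer $(o_i-o_j)-(o_c-o_d)-(r-\tilde r)$ is divisible by $p$ and has absolute value below $37K^3w<p$, so it is zero. All offsets are multiples of $w$ and $|r-\tilde r|<w$, so $r=\tilde r$. Now \eqref{eq:sidon} gives $(i,j)=(c,d)$, and thus $t\bmod p=r\in S_e$. Different rings and phase gadgets are not connected to each other, so $(*)$ holds.

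\emph{Reducing the in-degree.}
Each port index $c\in\{2e-1,2e\}$ contributes at most one parent to $W_r^0$. This contribution is determined by the interval containing $(r-o_c)\bmod p$ and by whether that residue is in $S_e$. As $r$ goes round the ring, it changes at most $80K^3+2R$ times. Hence the ring has only $O(K^4R)$ different parent sets in slice $0$, each of size at most $2K$.

For each nonempty parent set, add to the initial DAG a binary tree whose leaves are these hubs and whose edges point towards the root. Make the root the sole parent of the ring vertices that had this parent set. Every ring vertex keeps the same hubs as ancestors, and every tree vertex has a hub as an ancestor. So $(*)$ is preserved. Hubs and trees take $O(K^5R)$ variables per ring.

\emph{Wiring the switches.}
Introduce a parentless variable for each junction. Match the two ports of each switch with its two end junctions. For each such matched pair, introduce a childless \emph{terminal} variable whose parents, in every slice including slice $0$, are the port and the junction in that slice. Let $\bZ_a$ be the set of terminals of $\mathcal N_a$, and let $X_a,Y_a$ be its distinguished junctions. The name $a$ stands for $(X_a\ind Y_a\mid\bZ_a)$.

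Cutting an active walk at its colliders gives a sequence from $X_a^t$ through $\bZ_a^t$ to $Y_a^t$ in which consecutive members are related. Conversely, take such a sequence without repetitions and concatenate the corresponding treks. Terminals have no children, so they never lie in the interior of a trek, and they are colliders where two treks meet. The resulting walk is therefore active.

By $(*)$, two distinct terminals are related in slice $t$ exactly when they share a junction or belong to the same switch with a true test. Among the members of such a sequence, $X_a^t$ and $Y_a^t$ are related only to themselves and to their own terminals. Hence an active walk exists if and only if $\mathcal N_a$ conducts.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $L$ be $\omega$-regular and not of bounded horizon. On templates of in-degree at most two, $\MC(L)$ is NP-hard or coNP-hard. It cannot be solved there in time $g(n)^{1-\varepsilon}\cdot\poly$ for any $\varepsilon>0$ unless SETH fails, nor in time $g(n)^{o(1)}$ unless ETH fails.
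\end{theorem}
\begin{proof}
Take $\tilde L,x,y,z$ from Lem.~\ref{lem:words}, and put $h=|x|$ and $\ell=|y|$. Fix $c$ and let $\Phi$ be a $c$-sparse CNF with $N$ variables. We may assume that $N$ is large, that $\Phi$ has a clause, and that no clause is empty.

\emph{Encoding assignments.}
Put
\[
b=\lfloor\log_2(N/\ln^7N)\rfloor,\qquad R=2^b,\qquad m=\lceil N/b\rceil,\qquad K=2|A|\ell cb.
\]
Let $p_1,\dots,p_m$ be the smallest primes above $R$. For large $N$ they exceed both $\ell$ and $40K^3$. Split the variables of $\Phi$ into $m$ groups of size at most $b$. Each $s\in\mathbb N$ defines an assignment $\alpha_s$ as follows. If $s\bmod p_i<R$, the binary digits of this residue give the values of group $i$. Otherwise all variables of group $i$ are false. By the Chinese remainder theorem, every assignment equals $\alpha_s$ for infinitely many $s$.

A literal of group $i$ is true under $\alpha_s$ exactly when $s\bmod p_i$ lies in a certain set $S$, and $S$ or its complement has at most $R$ elements. As $\ell$ is invertible modulo $p_i$, at time $t=h+\ell s+j$ this condition is the test $[t\bmod p_i\in h+j+\ell S]$. For $j<\ell$, substitute these tests for the literals of $\Phi$ to obtain $\Phi_j$. Do the same in the DNF $\neg\Phi$ to obtain $\overline\Phi_j$. Let $\mathcal N_a$ be the network of
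\[
\bigvee_{\substack{q<h\\a\notin x(q)}}[\ph(t)=q]
\ \vee\bigvee_{\substack{j<\ell\\a\notin z(j)}}\bigl([\ph(t)=h+j]\wedge\Phi_j\bigr)
\ \vee\bigvee_{\substack{j<\ell\\a\notin y(j)}}\bigl([\ph(t)=h+j]\wedge\overline\Phi_j\bigr),
\]
where an empty disjunction has no switches. These networks have total size $O(N)$ and use each prime at most $K$ times.

Lem.~\ref{lem:network} yields an instance with trace $xw_0w_1\cdots$, where $w_s=z$ if $\alpha_s$ satisfies $\Phi$ and $w_s=y$ otherwise. By Lem.~\ref{lem:words}, the trace lies in $\tilde L$ if and only if $\Phi$ is satisfiable.

\emph{Counting variables.}
We have $m\sim N\ln2/\ln N$ and $R=o(m)$. The $p_i$ are among the first $m+R$ primes. By the prime number theorem, the sum of the first $M$ primes is asymptotic to $\frac12M^2\ln M$. The overhead in Lem.~\ref{lem:network} is $O(mK^5R+N)=O(N^2/\ln^3N)$. Therefore
\[
n\le(1+o(1))\frac{(N\ln2)^2}{2\ln N},\qquad
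\sqrt{n\ln n}\le(1+o(1))N\ln2,\qquad
g(n)\le2^{(1+o(1))N}.
\]

\emph{Consequences.}
The reduction takes polynomial time. With $c=4$ it proves NP-hardness if $\tilde L=L$, and coNP-hardness otherwise. Now suppose that $\MC(L)$ can be solved in time $g(n)^{1-\varepsilon}\cdot\poly$, where $0<\varepsilon<1$. Given a $k$-CNF, apply Thm.~\ref{thm:sparse} with $\delta=\varepsilon/2$, and apply the reduction to each disjunct. This decides satisfiability in time $2^{(1-\varepsilon/2+o(1))N}$ for every $k$, contradicting SETH. In the same way, time $g(n)^{o(1)}$ gives time $O(2^{2\delta N})$ for $3$-CNFs for every $\delta>0$, contradicting ETH.
\end{proof}

\subsection{DBN traces through common ancestors}\label{sec:upper}

Let $C_t$ be the set of pairs $(U,W)$ such that $U^t$ and $W^t$ are related. For $\cR\subseteq\bV\times\bV$, let $G(\cR)$ be the step DAG extended by a new parentless common parent of $U$ and $W$ for each $(U,W)\in\cR$. We evaluate propositions in $G(\cR)$ on the primed variables. The following is a variant of the representative networks of \citet{source}.

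\begin{lemma}\label{lem:rep}
A proposition fails at time $t+1$ if and only if it fails in $G(C_t)$.
\end{lemma}
\begin{proof}
In either graph, call a maximal part of a walk outside the last slice an \emph{excursion}. An excursion of an active walk contains no conditioned vertex, so it is a trek between two vertices of the previous slice. The edges that attach it to the rest of the walk point into the last slice, so its ends are never colliders. It can thus be replaced by any trek outside the last slice with the same ends. In both graphs, such a trek between the copies of $U$ and $W$ exists exactly when $(U,W)\in C_t$.
\end{proof}

We now split $C_t$ into a part that stabilises quickly and a periodic part. Let $D$ be the set of pairs $(U,W)$ such that $U',W'$ have a common ancestor in $\bV'$. The set of fresh pairs is then $F=C_0\setminus D$. Let $P_t\subseteq C_t$ consist of the pairs such that $U^t,W^t$ have a common ancestor outside slice $0$. With $\Gamma$ as in Def.~\ref{def:lambda}, put
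\[
\mu(\cR)=\{(\tilde U,\tilde W):U\to\tilde U\text{ and }W\to\tilde W\text{ in }\Gamma\text{ for some }(U,W)\in\cR\}.
\]

\begin{lemma}\label{lem:period}
We have $C_{t+1}=D\cup\mu(C_t)$ for all $t$. For $t\ge n^2$, the set $P_t$ equals a fixed set $P$, and $C_{t+\lambda(\cT)}=C_t$.
\end{lemma}
\begin{proof}
The pairs with a common ancestor in slice $t+1$ are those of $D$. If a common ancestor lies in an earlier slice, consider the last vertices in slice $t$ of the two directed paths from it. They form a pair in $C_t$, and the remainders of the paths are arcs of $\Gamma$. Conversely, any two such arcs extend a pair in $C_t$ to a pair in $C_{t+1}$. This proves the recurrence.

The same argument gives $P_{t+1}=D\cup\mu(P_t)$, with $P_0=\emptyset$. Since $\mu$ distributes over unions,
\[
P_t=\bigcup_{s<t}\mu^s(D)\qquad\text{and}\qquad C_t=P_t\cup\mu^t(C_0).
\]
The sets $P_t\subseteq\bV\times\bV$ increase and each determines the next, so they equal a fixed $P$ from $t=n^2$ on. As $\mu^t(D)\subseteq P$, we get $C_t=P\cup\mu^t(F)$ for $t\ge n^2$.

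Finally, consider the subgraph of $\Gamma$ reachable from the members of fresh pairs. The set $\mu^t(F)$ is determined by $F$ and the $t$-th Boolean power of the adjacency matrix of this subgraph. Thm.~\ref{thm:matrix} now gives the period.
\end{proof}

\begin{theorem}\label{thm:upper}
The structural LTL and NBA model-checking problems can be solved in time $\lambda(\cT)\cdot\poly$.
\end{theorem}
\begin{proof}
Compute $C_0,C_1,\dots$ until the first $t>n^2$ with $C_t=C_{n^2}$. By Lem.~\ref{lem:period}, $t\le n^2+\lambda(\cT)$. The letter $\tau(0)$ is found in the initial DAG, and the later letters by Lem.~\ref{lem:rep}. Each takes polynomial time. This presents the trace as a lasso with at most $n^2+1+\lambda(\cT)$ positions.

For LTL, label the positions with the subformulas true there, as in \citet{markey}. Each subformula takes linear time, an until being handled by a backward search. For an NBA, search its product with the lasso for a reachable cycle through an accepting state. This takes time linear in the size of the product.
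\end{proof}

A restricted template has no fresh pair, so Thm.~\ref{thm:upper} contains the polynomial-time result of \citet{source}. It also gives polynomial time for arbitrary initial DAGs if every variable $W$ on a cycle of $\Gamma$ has the edge $(W,W')$, since then $\lambda(\cT)=1$. The same is true if all components of $\Gamma$ have size $O(\log n)$, since $\operatorname{lcm}(1,\dots,b)=e^{O(b)}$.

\subsection{The special case of light instances}\label{sec:near}

In a light instance, every dependency is witnessed by boundedly many pairs outside $P$.

\begin{lemma}\label{lem:cert}
In a $k$-light instance, a proposition fails at time $t+1$, where $t\ge n^2$, if and only if it fails in $G(P\cup\cR)$ for some $\cR\subseteq C_t$ with $|\cR|\le2k+1$.
\end{lemma}
\begin{proof}
Sufficiency follows from $P\cup\cR\subseteq C_t$ and Lem.~\ref{lem:rep}. For necessity, take a shortest active walk at time $t+1$. It visits no conditioned vertex twice and traverses no edge twice in the same direction, since cutting out the part in between would leave an active walk. As in Lem.~\ref{lem:rep}, it suffices to show that at most $2k+1$ excursions have their pair of ends outside $P$.

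Suppose that the conditioning set has size at most $k$. The walk leaves an excursion along the direction of an edge and enters the next one against the direction of an edge. There is a collider in between, so there are at most $k+1$ excursions.

Suppose instead that there are at most $k$ transient edges. At most $2k$ excursions use one. Any other excursion can be shifted forward by one slice, giving a trek in slices $1,\dots,t+1$. Its pair of ends thus lies in $P_{t+1}=P$.
\end{proof}

\begin{theorem}\label{thm:light}
If $L$ is a finite Boolean combination of recurrence properties, then for every $k$ the problem $\MC(L)$ is in PTIME on $k$-light instances.
\end{theorem}
\begin{proof}
It suffices to treat $L=\Rec(d,r,\pi)$. For each failure $(j,a)$ of $\pi$, choose a set $\cR_{j,a}$ of at most $2k+1$ pairs such that $a$ fails in $G(P\cup\cR_{j,a})$. There are polynomially many joint choices, and we try them all. By Lem.~\ref{lem:cert} and the pigeonhole principle, the trace is in $L$ if and only if, for some choice, infinitely many $t$ satisfy
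\begin{equation}\label{eq:cert}
t+1\equiv r\pmod d\qquad\text{and}\qquad\cR_{j,a}\subseteq C_{t+j}\ \text{ for all failures }(j,a)\text{ of }\pi.
\end{equation}

Consider the nondeterministic unary automaton with states $(\bV\times\bV)\cup\{\star\}$ and initial states $C_0\cup\{\star\}$. The successors of $\star$ are $D\cup\{\star\}$, and those of a pair are given by $\mu$. By Lem.~\ref{lem:period}, the states reached after $t$ steps are $C_t\cup\{\star\}$. To recognise $\{t:(U,W)\in C_{t+j}\}$, declare final the states from which $(U,W)$ is reachable in exactly $j$ steps.

Thus \eqref{eq:cert} is recognised by a product of constantly many automata of polynomial size. Its language is infinite exactly when some cycle is reachable from an initial state and can reach a final state. This is decidable in polynomial time.
\end{proof}

For the converse we need traces that one initial edge can produce. A \emph{block} $\beta$ of length $\ell$ assigns a $3$-DNF, possibly a constant, to each pair $(j,a)$ with $j<\ell$ and $a\in A$. For an assignment $\alpha$, let $\beta(\alpha)\in\Sigma^\ell$ be the word whose failures are the pairs whose DNF is true under $\alpha$. The next lemma adapts the encoding of \citet{stockmeyer}.

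\begin{lemma}\label{lem:block}
From a block $\beta$, one can compute in polynomial time an instance with one initial edge and empty conditioning sets whose trace, after its first letter, is $\beta(\alpha_0)\beta(\alpha_1)\cdots$. Every assignment occurs infinitely often among the $\alpha_s$.
\end{lemma}
\begin{proof}
Let $\alpha_s$ make the $i$-th Boolean variable true exactly when the $i$-th prime divides $s$. Every assignment then occurs infinitely often. Introduce variables $X$ and $U$, the initial edge $(X^0,U^0)$, and the step edge $(X,X')$.

Consider a term of the DNF for $(j,a)$. Its truth under $\alpha_s$ depends only on $s\bmod q$, where $q$ is the product of its at most three primes. The constant true is the empty term, with $q=1$. Give the term its own ring $W_0,\dots,W_{\ell q-1}$, with step edges $(W_r,W'_{r+1})$ and $(U,W_0')$. Then $X^t$ and $W_r^t$ are related exactly when $t\ge1$ and $t-1\equiv r\pmod{\ell q}$.

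Put $W_{\ell s+j}$ into $\bY_a$ for each $s<q$ such that $\alpha_s$ satisfies the term. Add an isolated variable so that $\bY_a$ is nonempty. Now $(X\ind\bY_a)$ fails at time $1+\ell s+j$ if and only if $\alpha_s$ satisfies the DNF for $(j,a)$.
\end{proof}

A specification can detect satisfying assignments in two ways. It may notice that dependencies are occasionally missing, or it may notice that arbitrarily many are present together. We show that a specification that does neither only tests recurrence properties.

\begin{theorem}\label{thm:oneedge}
Let $L$ be $\omega$-regular, prefix-independent, and not a finite Boolean combination of recurrence properties. Then $\MC(L)$ is NP-hard or coNP-hard on instances with one initial edge and empty conditioning sets.
\end{theorem}
\begin{proof}
There is a morphism $\eta$ from $\Sigma^*$ to a finite monoid such that membership of a product $u_0u_1\cdots$ of nonempty words in $L$ depends only on the sequence of images $\eta(u_i)$ \citep{perrin}. Fix $\kappa\ge1$ such that all $\kappa$-th powers in this monoid are idempotent. Call a nonempty word \emph{idempotent} if its image is.

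For nonempty $v$, let $\val(v)$ be $1$ if $v^\omega\in L$, and $0$ otherwise. This value depends only on $\eta(v)$ and is unchanged by taking powers. Prefix independence gives $\val(uv)=\val(vu)$.

\emph{A sufficient condition for hardness.}
Fix an idempotent word $y$. Suppose that from a $3$-CNF $\Phi$ we can compute, in polynomial time, a word $z$ with $\val(yzy)\ne\val(y)$ and a block $\beta$ such that
\begin{equation}\label{eq:hard}
\beta(\alpha)=(yzy)^\kappa\ \text{ if }\alpha\models\Phi,\qquad
\eta(\beta(\alpha))=\eta(y)\ \text{ otherwise.}
\end{equation}
Apply Lem.~\ref{lem:block} and ignore the first letter of the trace. If $\Phi$ is unsatisfiable, membership of the trace in $L$ is given by $\val(y)$. If $\Phi$ is satisfiable, group each satisfying block with the falsifying blocks directly before it. Every group has image $\eta((yzy)^\kappa)$, so membership is given by $\val(yzy)$. This proves NP-hardness if $\val(y)=0$ and coNP-hardness if $\val(y)=1$.

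\emph{Case 1: there are an idempotent $y$ and a word $z\sqsubseteq y^j$, for some $j$, with $\val(yzy)\ne\val(y)$.}
Let $\beta(\alpha)$ be $(yzy)^\kappa$ if $\alpha\models\Phi$, and $y^{(j+2)\kappa}$ otherwise. Every failure of the first word is a failure of the second. So each entry of $\beta$ is a constant or the $3$-DNF $\neg\Phi$, and \eqref{eq:hard} holds.

For the second case, call $z$ \emph{critical} for an idempotent $y$ if $\val(yzy)\ne\val(y)$ and $\eta((yz'y)^\kappa)=\eta(y)$ for all $z'\sqsubset z$.

\emph{Case 2: some idempotent $y$ has critical words of unbounded weight.}
These words form a regular language. Indeed, the first condition depends only on $\eta(z)$, and an automaton can detect a violation of the second by guessing $z'$ letter by letter. By pumping, there are words $u_1,u_2,u_3$, with $u_2$ of positive weight, such that $u_1u_2^mu_3$ is critical for every $m$.

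If $\Phi$ has $m$ clauses, take $z=u_1u_2^mu_3$ and select $m$ of its failures. Obtain $z(\alpha)$ from $z$ by removing the $i$-th selected failure whenever $\alpha$ falsifies the $i$-th clause. Put $\beta(\alpha)=(y\,z(\alpha)\,y)^\kappa$. Its entries are constants or clauses, and \eqref{eq:hard} holds because $z$ is critical.

\emph{One of the cases applies.}
Suppose not. The critical words for $y$ depend only on $\eta(y)$, so some integer $B\ge1$ bounds the weights of all critical words. Put $d=B\kappa$. The \emph{type} of an infinite word is the set of pairs $(r,\pi)\in\mathbb Z_d\times\Sigma^d$ such that the word lies in $\Rec(d,r,\pi)$. Write $\theta(v)$ for the type of $v^\omega$. Clearly $u\sqsubseteq v$ implies $\theta(u)\subseteq\theta(v)$.

Call a word \emph{padded} if its length is a multiple of $d$ and it begins and ends with $\blank^d$. In a product of padded words, any factor of length $d$ that crosses a boundary equals $\blank^d$. Hence
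\begin{equation}\label{eq:union}
\theta(uv)=\theta(u)\cup\theta(v)\qquad\text{for padded }u,v.
\end{equation}

By hypothesis, $L$ is not a union of type classes. So some type $\Theta$ occurs both inside and outside $L$. Type classes are $\omega$-regular, so the two witnesses can be taken ultimately periodic. Remove prefixes of length divisible by $d$, and replace the periods by their $d$-th powers. This gives idempotent words $v_0,v_1$ of lengths divisible by $d$, with $\theta(v_i)=\Theta$ and $\val(v_i)=i$.

Let $\cW$ be the set of padded idempotent words $v$ with $\theta(v)=\Theta$. We check that $\cW$ contains words of both values. Since Case~1 fails, $v_i\blank^{2|v_i|}v_i$ has value $i$, and so does its rotation $\blank^{|v_i|}v_iv_i\blank^{|v_i|}$. This rotation is padded. Its type is contained in $\Theta$ because it lies below $v_i^4$. Its type contains $\Theta$ because it has the factor $v_iv_i$ at a position divisible by $d$. Its $\kappa$-th power therefore belongs to $\cW$.

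Idempotents of a monoid are partially ordered by putting $e\le f$ if $ef=fe=e$. For $i=0,1$, choose $y_i\in\cW$ of value $i$ whose image is minimal among the images of such words. Then
\[
\val(y_0y_1y_0)=\val(y_0y_1)=\val(y_1y_0y_1).
\]
So for one choice of $i$, the word $y=y_i$ satisfies $\val(y\,y_{1-i}\,y)\ne\val(y)$. Choose a $\sqsubseteq$-minimal $z\sqsubseteq y_{1-i}$ with $\val(yzy)\ne\val(y)$. The word $z$ and all words below it are padded, and their types are contained in $\Theta$.

Let $z'\sqsubset z$. By \eqref{eq:union}, $(yz'y)^\kappa$ lies in $\cW$. It has value $\val(y)$ by the minimality of $z$, and its image is at most $\eta(y)$. By the choice of $y$, its image equals $\eta(y)$. Thus $z$ is critical, and its weight is at most $B$.

Write $z=\blank^{m_0}c_1\blank^{m_1}\cdots c_s\blank^{m_s}$, displaying all maximal runs of $\blank$ of length at least $\kappa$. Each $c_j$ has at most $B$ letters other than $\blank$, with fewer than $\kappa$ letters between consecutive ones, so $|c_j|\le d$. If $c_j$ starts at position $t_j$, then
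\[
(t_j\bmod d,\ c_j\blank^{d-|c_j|})\in\theta(z)\subseteq\theta(y).
\]
So $c_j$ lies below the corresponding factor of $y^\omega$ at infinitely many positions congruent to $t_j$ modulo $d$.

Going from left to right, lengthen the displayed runs by multiples of $d$ so that each $c_j$ starts at such a position and the total length is a multiple of $|y|$. The resulting word $\tilde z$ lies below a power of $y$. Moreover $\eta(\tilde z)=\eta(z)$, because each run has length at least $\kappa$, the word $\blank^\kappa$ is idempotent, and $\kappa$ divides $d$. Hence $\val(y\tilde zy)\ne\val(y)$. This is Case~1, a contradiction.
\end{proof}

Thms.~\ref{thm:lower}, \ref{thm:upper}, \ref{thm:light} and \ref{thm:oneedge} together prove Main result~\ref{main}.

\section{Discussion: Sources of Hardness}

The two dichotomies separate two sources of hardness. For $\Diamond\Box(\bX\ind\bY\mid\bZ)$, the difficulty comes from d-separation itself. The problem is hard in general, but it becomes polynomial as soon as either $|\bZ|$ or the number of transient edges is bounded. For $\Box\Diamond(\bX\ind\bY)$, the difficulty comes from the specification. By Ex.~\ref{ex:rec} and Thm.~\ref{thm:oneedge}, adding a single initial edge to a restricted template already makes it hard.

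Two questions about light instances remain. The proof of Thm.~\ref{thm:oneedge} uses prefix independence to rotate periods, and we do not know whether a dichotomy holds without that assumption. Also, Lem.~\ref{lem:block} spends a ring on each term, so it does not give the sharp time bound of Thm.~\ref{thm:lower}. Some hard specifications may admit faster algorithms on light instances, as universality of unary automata does \citep{czerwinski}.

\section{Conclusion}

Structural CI model checking takes time $e^{(1+o(1))\sqrt{n\ln n}}$, up to a factor polynomial in the specification. Under SETH, this is optimal for each individual $\omega$-regular specification of unbounded horizon. Polynomial time is recovered for all specifications when the template has small cyclicity. When the transient edges or the conditioning sets are bounded, and unless $\mathrm{P}=\mathrm{NP}$, the tractable prefix-independent specifications are exactly the Boolean combinations of recurrence properties.

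\end{document}
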